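# SHARP WORST-CASE RATES FOR A SUBGRADIENT EXTRAGRADIENT ALGORITHM WITH A SUM-OF-NORMS LINESEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheawborisut and Khuangsatung introduced a Krasnoselskii-type subgradient extragradient algorithm whose linesearch tests $\sum_i a_i\|A_ix-A_iy\|$ in place of $\|Ax-Ay\|$. Here $A=\sum_i a_iA_i$ and each $A_i$ is $\xi_i$-inverse strongly monotone. We determine the cost of this test when the algorithm is run without inertia or errors. Let $\Lambda=\sum_i a_i/\xi_i$, let $L$ be a Lipschitz constant of $A$, and let $\gamma$ be the first trial step. For fixed $\gamma L$, large $\Lambda/L$ and $n\ge\Lambda/L$, the worst case of the least residual in $n$ iterations has order $\Lambda^{1/2}L^{1/2}/\sqrt n$ per unit of initial distance. For unconstrained problems without a fixed point mapping, the unrelaxed algorithm has order $\Lambda^{1/3}L^{2/3}/\sqrt n$ if $\gamma L>1$ and order $L/\sqrt n$ if $\gamma L<1$. For the relaxed algorithm, these two orders hold for sufficiently large and sufficiently small $\gamma L$, respectively. The lower bound with exponent $1/3$ uses about $\Lambda/L$ operators.

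**2020 Mathematics Subject Classification:** 47H05, 47J25, 65K15.

**Keywords:** Subgradient extragradient algorithm, Armijo linesearch, inverse strongly monotone mapping, lower bound.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of a nonexpansive mapping $T:H\to H$. For $A:H\to H$, we write $VI(C,A)$ for the set of $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Let $A_i:H\to H$ be $\xi_i$-inverse strongly monotone for $i=1,\dots,N$, and put $A=\sum_{i=1}^Na_iA_i$, where $a_i>0$ and $\sum_ia_i=1$. If the sets $VI(C,A_i)$ have a common point, their intersection is $VI(C,A)$ (see [6]). A common solution can therefore be found by a method for the single mapping $A$.

In 1976, Korpelevich [8] proposed the extragradient algorithm for (1.1). Censor et al. [3] replaced its second projection by a projection onto a half-space. Both methods need a Lipschitz constant $L$ of $A$. Thong and Hieu [12] combined the latter method with a Mann step for $T$, and took as stepsize the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(x-\tau Ax)$ satisfies
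$$\tau\|Ax-Ay\|\le\mu\|x-y\|.\tag{1.2}$$
In 2024, Kheawborisut and Khuangsatung [7] introduced the test
$$\tau\sum_{i=1}^Na_i\|A_ix-A_iy\|\le\mu\|x-y\|,\tag{1.3}$$
in which each operator contributes a single number. They studied weak convergence of the resulting algorithm and showed that its stepsizes are at least $\min\{\gamma,\mu l\eta\}$, where $\eta=\min_i\xi_i$.

With a fixed step of order $1/L$, the extragradient algorithm has a last-iterate residual of order $L/\sqrt n$ [2, 5], and this order is exact [4]. Non-ergodic rates with backtracking on the operator itself were recently obtained in [11]. For (1.3), the lemmas of [7] give only the order $(\gamma^{-1}+\eta^{-1})/\sqrt n$ for the least residual. The constant $\eta^{-1}$ can be arbitrarily larger than $L$, because the operators may cancel in the sum, and (1.3) does not see this cancellation.

**Question.** What is the smallest constant that can replace $\eta^{-1}$ in the rate of the algorithm of [7]?

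We study this question for the algorithm without inertia or errors. Put $\Lambda=\sum_ia_i/\xi_i$; we may assume $L\le\Lambda\le\eta^{-1}$. Suppose that the Mann weight $\beta\in(0,1]$ and the product $\gamma L$ are fixed, that $\Lambda/L$ is large, and that $n\ge\Lambda/L$. Over all $N$ and all dimensions, the worst case of the least residual in $n$ iterations, per unit of initial distance, has the following exact orders.

| Problems | First trial step | Order |
|---|---|---|
| arbitrary $C$ and $T$ | any | $\Lambda^{1/2}L^{1/2}/\sqrt n$ |
| $C=H$, $T=I$ | $\gamma L>\sqrt{2/\beta-1}$ | $\Lambda^{1/3}L^{2/3}/\sqrt n$ |
| $C=H$, $T=I$ | $\gamma L$ small; any $\gamma L<1$ if $\beta=1$ | $L/\sqrt n$ |

The last two rates are better than the smallest stepsize predicts, since steps of order $1/\sqrt{\Lambda L}$ occur in all three cases. We obtain them by charging every short step to the dissipation of the residual along the subsequent trajectory. The lower bound in the second row comes from an example in which one long step excites an oscillation that forces about $(\Lambda/L)^{2/3}$ short steps, after which the cycle repeats. Thus, for $\beta=1$, raising $\gamma$ from $0.99/L$ to $1.01/L$ multiplies the worst-case number of iterations by a factor that is unbounded in $\Lambda/L$. We know of no earlier sharp rates for (1.3).

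Sect. 2 contains three lemmas on monotone mappings. Sect. 3 proves the upper bounds and the main lower bound. Sect. 4 treats strongly monotone problems, and Sect. 5 gives the linear examples for the first and third rows.

## 2. Preliminaries

We denote the metric projection onto $C$ by $P_C$, and regard $\mathbb C$ as a real Hilbert space.

**Definition 2.1.** A mapping $B:H\to H$ is *$\xi$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y$. For $0<L\le\Lambda$, a *problem of class $(\Lambda,L)$* consists of $H,C,T,A_i,a_i$ as in Sect. 1 such that $\sum_ia_i/\xi_i\le\Lambda$, the mapping $A$ is $L$-Lipschitz continuous, and
$$\Gamma=\bigcap_{i=1}^NVI(C,A_i)\cap F(T)\ne\emptyset.$$

For such a problem we write
$$S(x,y)=\sum_{i=1}^Na_i\|A_ix-A_iy\|,\qquad\Delta(x,y)=\langle Ax-Ay,x-y\rangle.$$
The first lemma is a form of the expected cocoercivity inequality used for stochastic methods (compare [9]).

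**Lemma 2.2.** *For all $x,y\in H$, $\ \|Ax-Ay\|^2\le S(x,y)^2\le\Lambda\,\Delta(x,y)$.*

*Proof.* The first inequality is the triangle inequality. By the Cauchy–Schwarz inequality,
$$S(x,y)^2\le\Big(\sum_i\frac{a_i}{\xi_i}\Big)\sum_ia_i\xi_i\|A_ix-A_iy\|^2\le\Lambda\Delta(x,y).\qquad\square$$

The next lemma follows from known properties of enlargements of monotone operators (see [10]). We include the short proof.

**Lemma 2.3.** *For all $x,y\in H$ and $t\in[0,1]$,*
$$\|A((1-t)x+ty)-(1-t)Ax-tAy\|^2\le4Lt(1-t)\Delta(x,y).$$

*Proof.* Put $\bar x=(1-t)x+ty$, $\bar v=(1-t)Ax+tAy$ and $g=A\bar x-\bar v$. For every $u\in H$,
$$\langle Au-\bar v,u-\bar x\rangle=(1-t)\Delta(u,x)+t\Delta(u,y)-t(1-t)\Delta(x,y)\ge-t(1-t)\Delta(x,y).$$
At $u=\bar x-g/(2L)$, the left side is at most $L\|u-\bar x\|^2+\langle g,u-\bar x\rangle=-\|g\|^2/(4L)$. $\square$

Our main lower bound uses the following converse of Lemma 2.2.

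**Lemma 2.4.** *Let $X$ be a real Hilbert space and $0<L\le\Lambda$. Let $B:X\to X$ be linear with $\|B\|\le L$, and let $g:X\to\mathbb C$ satisfy $g(0)=0$ and*
$$\|Bx-By\|^2+|g(x)-g(y)|^2\le\Lambda\langle Bx-By,x-y\rangle,\quad\forall x,y\in X.\tag{2.1}$$
*Put $J=\lceil\Lambda/(2L)\rceil$. There are $2J$ mappings on $H=X\times\mathbb C^J$, each $\Lambda^{-1}$-inverse strongly monotone and vanishing at $0$, whose average is the $L$-Lipschitz mapping $A(x,v)=(Bx,\frac{\Lambda}{2J}v)$. With equal weights,*
$$S((x,0),(y,0))^2=\|Bx-By\|^2+|g(x)-g(y)|^2.$$

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_J$ be the standard basis of $\mathbb C^J$, and define
$$A_{j,\pm}(x,v)=\Big(Bx,\ \big(\tfrac\Lambda2v_j\pm g(x)\big)\mathbf e_j\Big).$$
For two points $(x,v)$ and $(y,v')$, put $d=v_j-v_j'$ and $w=\pm(g(x)-g(y))$. Then
$$|\tfrac\Lambda2d+w|^2-\Lambda\langle\tfrac\Lambda2d+w,d\rangle=|w|^2-\tfrac{\Lambda^2}4|d|^2\le|w|^2.$$
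Together with (2.1), this gives the inverse strong monotonicity. The other assertions follow from the formula for $A_{j,\pm}$. $\square$

## 3. Main result

Fix a problem of class $(\Lambda,L)$. We consider Algorithm 1 of [7] with $\theta_n=0$, $r_n=0$ and $\alpha_n=1-\beta_n$. We also allow $\beta_n=1$.

**Algorithm 1:**

**Initialization:** Choose $x_1\in H$, $\gamma>0$, $l,\mu\in(0,1)$, $c\in(0,1]$ and $\{\beta_n\}\subset[c,1]$.

**Step 1:** Let $\tau_n$ be the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(x_n-\tau Ax_n)$ satisfies
$$\tau S(x_n,y)\le\mu\|x_n-y\|,\tag{3.1}$$
and let $y_n$ be the corresponding point.

**Step 2:** Put $z_n=P_{Q_n}(x_n-\tau_nAy_n)$, where $Q_n=\{z\in H:\langle x_n-\tau_nAx_n-y_n,y_n-z\rangle\ge0\}$.

**Step 3:** Put $x_{n+1}=(1-\beta_n)x_n+\beta_nTz_n$.

We write
$$D=\operatorname{dist}(x_1,\Gamma),\qquad R_n=\|x_n-y_n\|/\tau_n.$$
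The number $R_n$ is the residual for $VI(C,A)$. Indeed, if $N_C$ is the normal cone, the vector $(x_n-y_n)/\tau_n-(Ax_n-Ay_n)$ lies in $Ay_n+N_C(y_n)$ and has norm at most $(1+\mu)R_n$. If $C=H$, then $R_n=\|Ax_n\|$.

Unless stated otherwise, $K$ denotes a positive constant that depends only on $c,l,\mu$ and may change from line to line.

**Lemma 3.1.** *The search terminates, and $\min\{\gamma,\mu l/\sqrt{\Lambda L}\}\le\tau_n\le\gamma$.*

*Proof.* Lemma 2.2 gives $S(x,y)\le\sqrt{\Lambda L}\,\|x-y\|$. Hence every $\tau\le\mu/\sqrt{\Lambda L}$ satisfies (3.1). $\square$

**Lemma 3.2.** *For $p\in\Gamma$, the sequence $\{\|x_n-p\|\}$ is nonincreasing. Moreover,*
$$\sum_{n=1}^\infty\tau_n^2R_n^2\le\frac{D^2}{c(1-\mu)}.\tag{3.2}$$

*Proof.* By [7, Lemma 3.2], every $p\in\bigcap_iVI(C,A_i)$ satisfies $\|z_n-p\|^2\le\|x_n-p\|^2-(1-\mu)\|x_n-y_n\|^2$. For $p\in\Gamma$, convexity of $\|\cdot\|^2$ and nonexpansiveness of $T$ give
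$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c(1-\mu)\tau_n^2R_n^2.$$
Summing over $n$ proves (3.2). $\square$

These two lemmas give the general upper bound.

**Theorem 3.3.** *For every problem of class $(\Lambda,L)$ and every $n\ge1$,*
$$\min_{k\le n}R_k\le K\big(\gamma^{-1}+\sqrt{\Lambda L}\big)\frac D{\sqrt n}.$$

From here to Theorem 3.8, we assume that **$C=H$ and $T=I$**. Then $Q_n=H$ and
$$y_n=x_n-\tau_nAx_n,\qquad x_{n+1}=x_n-\beta_n\tau_nAy_n.$$
Put $e_n=Ax_n-Ay_n$. We have $\|e_n\|\le\mu R_n$ by (3.1), and $R_n\le LD$ by Lemma 3.2.

Let $t_1=0$ and $t_{n+1}=t_n+\beta_n\tau_n$, so that $t_n\to\infty$. Join the iterates by the path
$$x(t)=x_n-(t-t_n)Ay_n,\qquad t_n\le t\le t_{n+1}.$$
Since $A$ is monotone, $t\mapsto\langle Ax_n-Ax(t),Ay_n\rangle$ is continuous and nondecreasing on this interval. Hence there is a nonnegative measure $\nu$ on $[0,\infty)$ such that, for $t_n\le t<t_{n+1}$,
$$\begin{aligned}\nu([t_n,t])&=\|e_n\|^2+2\langle Ax_n-Ax(t),Ay_n\rangle\\&=R_n^2-\|Ax(t)\|^2+\|Ax(t)-Ay_n\|^2.\end{aligned}$$
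The second equality is the identity behind the monotonicity of the residual for fixed steps in [2, 5]. Write $\nu_n=\nu([t_n,t_{n+1}))$ and $V_j=\sum_{n\ge j}\nu_n$. Then
$$\|e_n\|^2\le\nu_n=R_n^2-R_{n+1}^2+\|Ax_{n+1}-Ay_n\|^2,\tag{3.3}$$
and telescoping gives
$$R_n^2-\|Ax(t)\|^2\le\nu([t_n,t]),\qquad\forall t\ge t_n.\tag{3.4}$$
The vector $x_{n+1}-y_n=\tau_n((1-\beta_n)Ax_n+\beta_ne_n)$ has norm at most $\tau_nR_n$. By (3.2) and (3.3),
$$V_1\le R_1^2+L^2\sum_{n=1}^\infty\tau_n^2R_n^2\le KL^2D^2.\tag{3.5}$$

A rejected trial point need not lie on the path. The next lemma shows that $\nu$ nevertheless controls the monotonicity gap there. Put $\kappa_0=l^3/400$ and
$$\psi_n(s)=\langle Ax_n-A(x_n-sAx_n),Ax_n\rangle,\qquad s\ge0.$$
The function $\psi_n$ is nondecreasing, $\psi_n(0)=0$, and $s\psi_n(s)=\Delta(x_n,x_n-sAx_n)$.

**Lemma 3.4.** *If $L\tau_n\le\kappa_0$, then*
$$\psi_n(\tau_n/l)\le90\,l^{-2}\,\nu([t_n,t_n+2\tau_n/l]).$$

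*Proof.* Shift time so that $t_n=0$. Put $h=2\tau_n/l$, $v=Ax_n$, $y(t)=x_n-tv$, $f(t)=Ax(t)$ and
$$E=\nu([0,h])^{1/2},\qquad W=E+\max_{0\le t\le h}\|f(t)-v\|.$$
If $0\le t_k\le h$, then $\|e_k\|\le E$, and so $\|Ay_k-v\|\le W$. Integrating the velocity of the path, we obtain
$$\|x(t)-y(t)\|\le hW,\qquad0\le t\le h.\tag{3.6}$$
By (3.4),
$$\langle v-f(h),v\rangle=\tfrac12\big(\|v\|^2-\|f(h)\|^2+\|v-f(h)\|^2\big)\le\tfrac12W^2.\tag{3.7}$$
Since $x_n-x(h)=hv+y(h)-x(h)$, it follows that $\Delta(x_n,x(h))\le2hW^2$.

By (3.6), both $x(t)$ and $y(t)$ lie within $2hW$ of the point $x_n+\frac th(x(h)-x_n)$. Apply Lemma 2.3 at this point and use Lipschitz continuity. With $\varepsilon=\sqrt{2Lh}+2Lh$, we get
$$\big\|u-v-\tfrac th(f(h)-v)\big\|\le\varepsilon W\quad\text{for }u\in\{f(t),Ay(t)\},\ 0\le t\le h.\tag{3.8}$$
Here $\varepsilon\le l/6$, because $Lh\le l^2/200$.

At $t=\tau_n=lh/2$ we have $Ay(t)=v-e_n$, so (3.8) gives $\frac l2\|f(h)-v\|\le E+\varepsilon W$. Using (3.8) for $f(t)$, we obtain
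$$W\le E+\|f(h)-v\|+\varepsilon W\le\frac3l(E+\varepsilon W).$$
Hence $W\le6E/l$.

Finally, (3.8) gives $\|Ay(h/2)-f(h)\|\le W$. By monotonicity and (3.6),
$$0\le\Delta(y(h/2),x(h))\le\frac h2\langle Ay(h/2)-f(h),v\rangle+hW^2.$$
Combining this with (3.7) yields $\psi_n(h/2)\le\frac52W^2\le90E^2/l^2$. $\square$

**Lemma 3.5.** *Let $K_0=90l^{-2}(1+2/(cl))$ and $j\ge1$. For every $\tau\le\kappa_0/L$,*
$$\sum_{n\ge j,\ \tau_n=\tau}\psi_n(\tau/l)\le K_0V_j.\tag{3.9}$$
*For every $\bar\tau$ with $0<\bar\tau\le\min\{\gamma,\kappa_0/L\}$,*
$$\sum_{n\ge j,\ \tau_n<\bar\tau}R_n^2\le K\Lambda\bar\tau V_j.\tag{3.10}$$

*Proof.* The times $t_n$ with $\tau_n=\tau$ are at least $c\tau$ apart. Each point therefore belongs to at most $1+2/(cl)$ of the corresponding intervals in Lemma 3.4. This proves (3.9).

If $\tau_n=\tau<\gamma$, then $y'=x_n-(\tau/l)Ax_n$ was rejected. By Lemma 2.2,
$$\mu^2R_n^2<S(x_n,y')^2\le\Lambda(\tau/l)\psi_n(\tau/l).$$
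Apply (3.9) and sum over the grid values $\tau<\bar\tau$, whose sum is at most $\bar\tau/(1-l)$. This gives (3.10). $\square$

**Theorem 3.6.** *For every problem of class $(\Lambda,L)$ with $C=H$ and $T=I$,*
$$\sum_{n=1}^\infty R_n^2\le K\big(\gamma^{-2}+\Lambda^{2/3}L^{4/3}\big)D^2.$$
*In particular, $\min_{k\le n}R_k\le K(\gamma^{-1}+\Lambda^{1/3}L^{2/3})D/\sqrt n$.*

*Proof.* Take $\bar\tau=\min\{\gamma,\kappa_0(\Lambda L^2)^{-1/3}\}$, which is at most $\kappa_0/L$. By (3.2), the indices with $\tau_n\ge\bar\tau$ contribute at most $KD^2/\bar\tau^2$. By (3.5) and (3.10), the others contribute at most $K\Lambda\bar\tau L^2D^2$. $\square$

For a small first trial step, $\Lambda$ disappears from the leading term. Put
$$\kappa_1=\min\Big\{\kappa_0,\frac{c(1-l)}{32K_0}\Big\}.$$

**Theorem 3.7.** *Consider a problem of class $(\Lambda,L)$ with $C=H$ and $T=I$. Assume that one of the following conditions holds:*

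(i) *$\gamma L\le\kappa_1$;*

(ii) *$\beta_n=1$ for all $n$, and $\gamma L<1$.*

*Then, for every $n\ge1$,*
$$R_n\le K\Big(\frac1{\gamma\sqrt n}+\frac\Lambda{n^{3/2}}\Big)D.$$
*In case* (ii), *$K$ also depends on a positive lower bound for $1-\gamma L$.*

*Proof.* First, we show that
$$V_j\le KR_j^2\quad\text{and}\quad R_n^2\le2R_j^2,\qquad\forall n\ge j.\tag{3.11}$$
We have $x_{n+1}=(1-\beta_n)x_n+\beta_ny_n+\beta_n\tau_ne_n$. Put $\vartheta=\beta_n(1-\gamma L)\in(0,1)$. Lemma 2.3 and Lipschitz continuity give
$$\|Ax_{n+1}-Ay_n\|\le(1-\vartheta)\|e_n\|+\big(4L\beta_n(1-\beta_n)\tau_n\psi_n(\tau_n)\big)^{1/2}.$$
Using $((1-\vartheta)a+b)^2\le(1-\vartheta)a^2+b^2/\vartheta$ and both parts of (3.3), we obtain
$$c(1-\gamma L)\nu_n\le R_n^2-R_{n+1}^2+\frac{4(1-\beta_n)L\tau_n}{1-\gamma L}\psi_n(\tau_n).\tag{3.12}$$
In case (ii) the last term vanishes, and (3.11) follows.

In case (i), (3.9) applies to every grid value. The sum of the last terms of (3.12) over $n\ge j$ is therefore at most
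$$\frac{8K_0\gamma L}{1-l}V_j\le\frac c4V_j.$$
Since $V_j$ is finite by (3.5), summing (3.12) gives $\frac c4V_j\le R_j^2$. Summing only up to $n-1$ then gives $R_n^2\le R_j^2+\frac c4V_j\le2R_j^2$. This proves (3.11).

Next, let $s>0$ and $\bar\tau=\min\{\kappa_0\gamma,s\}$. Since $\gamma L<1$, we may combine (3.2), (3.10) and (3.11) to get a constant $K_1$ with
$$\sum_{k\ge j}R_k^2\le K_1\big((\gamma^{-2}+s^{-2})D^2+\Lambda sR_j^2\big).$$
For $n\ge2$, take $j=\lceil n/2\rceil$ and $s=n/(64K_1\Lambda)$. By (3.11), the left side is at least $nR_n^2/4$. With $B_n=(\gamma^{-2}n^{-1}+\Lambda^2n^{-3})D^2$, we obtain
$$R_n^2\le K_2B_n+\tfrac1{16}R_j^2$$
for a constant $K_2\ge1$. Since $B_j\le8B_n$ and $R_1^2\le B_1$, induction gives $R_n^2\le2K_2B_n$. $\square$

We now show that the exponent in Theorem 3.6 is optimal, and that the number $1$ in Theorem 3.7 (ii) cannot be increased.

**Theorem 3.8.** *Let $\beta_n=\beta\in(0,1]$ for all $n$, and let $h_*>\sqrt{2/\beta-1}$. There is a constant $K$, depending only on $\beta,h_*,l,\mu$, with the following property. Whenever $\gamma L\ge h_*$, $\Lambda\ge KL$ and $n\ge1$, there are a finite-dimensional problem of class $(\Lambda,L)$ with $C=H$, $T=I$ and $N\le\Lambda/L+2$, and a point $x_1\notin\Gamma$, such that*
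$$\min_{k\le n}R_k\ge\frac DK\min\Big\{L,\frac{\Lambda^{1/3}L^{2/3}}{\sqrt n}\Big\}.$$

*Proof.* All constants in this proof depend only on $\beta,h_*,l,\mu$.

**Step 1. The problem.** Note that
$$|1-\beta h^2-\mathrm i\beta h|^2=1+\beta h^2(\beta h^2-2+\beta).$$
We can therefore choose $h_1\in(\sqrt{2/\beta-1},h_*)$ so that
$$1<M:=|1-\beta h_1^2-\mathrm i\beta h_1|<q:=\sqrt{1+h_1^2}.$$
Put $q_-=\sqrt{1+l^2h_1^2}$ and $q_+=\sqrt{1+h_1^2/l^2}$. Fix $\epsilon>0$ so small that
$$(1-\epsilon)M>1+2\epsilon,\qquad\max\{M,q_-\}+2\epsilon<(1-2\epsilon)q,\qquad q+\epsilon<(1-\epsilon)q_+.\tag{3.13}$$
Define
$$Z=[0,1]\cup[(1-2\epsilon)q,\,q+\epsilon],\qquad\phi(r)=\operatorname{dist}(r,Z),\qquad G(\zeta)=\phi(|\zeta|)\frac\zeta{|\zeta|},$$
with $G(0)=0$. If $\zeta,\zeta'\in\mathbb C$ have moduli $r,r'$ and make an angle $\alpha$, then
$$|G(\zeta)-G(\zeta')|^2=(\phi(r)-\phi(r'))^2+2\phi(r)\phi(r')(1-\cos\alpha).$$
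Since $\phi$ is nonexpansive and $0\le\phi(r)\le r$, the mapping $G$ is nonexpansive. The same formula gives
$$|G(\zeta)-G(\zeta')|\ge\max\{|\phi(r)-\phi(r')|,\ \phi(r)|\sin\alpha|\}.\tag{3.14}$$

Let $\tau^\circ$ be the smallest grid value with $\tau^\circ L\ge h_*$, and put
$$\omega=h_1/\tau^\circ,\qquad\delta=(3\omega/\Lambda)^{1/3}.$$
Then $lh_1L/h_*<\omega\le h_1L/h_*$. By taking $\Lambda/L$ large, we may assume that $\delta$ is as small as we need. In particular, we assume $\delta\le1$ and $\omega\sqrt{1+\delta^2}\le L$.

Let $0<\theta\le\mu/(2h_1)$, to be fixed in Step 4; none of our constants depends on $\theta$. Choose $\sigma\in\mathbb C$ with $|\sigma|=\theta\omega$ and $\operatorname{Re}\sigma=|\sigma|^2/\Lambda$. On $X=\mathbb C^2$, define
$$B(u,\zeta)=(\sigma u,\ \omega(\delta+\mathrm i)\zeta),\qquad g(u,\zeta)=\frac\omega\delta G(\zeta).$$
Condition (2.1) holds because $|\sigma|^2=\Lambda\operatorname{Re}\sigma$ and
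$$\omega^2(1+\delta^2)+\omega^2/\delta^2\le3\omega^2/\delta^2=\Lambda\omega\delta.$$
Lemma 2.4 gives a problem of class $(\Lambda,L)$ with $\Gamma=\{0\}$. Iterates that start in $X\times\{0\}$ remain there, and we write them as $(u_k,\zeta_k)$.

Put $U=8h_1/\mu$ and start from $u_1=U/\theta$, $\zeta_1=1$. By Lemma 3.2, $|u_k|\le D\le2U/\theta$. We will show by induction that, for $k\le n$,
$$1-\epsilon\le|\zeta_k|\le M+\epsilon,\qquad|u_k|\ge\tfrac12u_1.\tag{3.15}$$

**Step 2. The test.** Let $x=(u,\zeta)$ be an iterate satisfying (3.15), and put $r=|\zeta|$. Then
$$U\omega/2\le|\sigma u|\le\|Ax\|\le K\omega.\tag{3.16}$$
For a trial step $\tau$, put $h=\tau\omega$. The trial point $y$ has second coordinate $\zeta'=(1-h\delta-\mathrm ih)\zeta$. Its modulus $r'$ and its angle $\alpha$ with $\zeta$ satisfy
$$1-\delta\le\frac{r'}{r\sqrt{1+h^2}}\le1+\delta,\qquad|\sin\alpha|\ge\frac h{1+2h}.\tag{3.17}$$
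The test (3.1) reads $S(x,y)\le\mu\|Ax\|$. By Lemma 2.4, (3.14) and (3.16), every step that passes it satisfies
$$\phi(r)\min\{h,1\}\le K\delta,\qquad|\phi(r)-\phi(r')|\le K\delta.\tag{3.18}$$

Conversely, if $r\le1$, then $h=h_1$ passes the test. Indeed, for small $\delta$, both $r$ and $r'$ belong to $Z$ by (3.17). Thus $G(\zeta)=G(\zeta')=0$, and
$$S(x,y)=\tau^\circ\|B^2x\|\le h_1\theta|\sigma u|+2h_1\omega\le\mu|\sigma u|\le\mu\|Ax\|.$$

**Step 3. Long and short steps.** One iteration multiplies $\zeta$ by
$$P(h)=1-\beta h(\delta+\mathrm i)+\beta h^2(\delta+\mathrm i)^2.$$
We have $|P(h_1)|=M+O(\delta)$ and, for $h\le1$,
$$|P(h)|^2=1-2\beta h\delta-\beta(2-\beta)h^2+O\big(h^2(h+\delta)\big).$$
Hence there is a constant $h_0\in(0,lh_1)$ such that, for $h,\delta\le h_0$,
$$|P(h)|\ge1-\epsilon,\qquad\frac\beta4h^2\le-\log|P(h)|\le K(h\delta+h^2).\tag{3.19}$$
We claim that, for small $\delta$, the selected step is of one of two kinds:

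- *long*: $h=h_1$ and $r\le1+K\delta$;
- *short*: $h\le h_0$ and $r>1$.

If the selected $h$ is smaller than $h_1$, then $h_1$ was rejected, so $r>1$ by Step 2. This settles the case $h\le h_0$.

Suppose that $h>h_0$. By (3.18), both $\phi(r)$ and $\phi(r')$ are at most $K\delta$. By (3.13) and (3.15), the bound on $\phi(r)$ forces $r\le1+K\delta$.

If $h\ge h_1/l$, then (3.17) gives $r'\ge(1-\delta)(1-\epsilon)q_+$. If $h_0<h\le lh_1$, then $r>1$ and
$$(1-\delta)\sqrt{1+h_0^2}\le r'\le(1+\delta)(1+K\delta)q_-.$$
In both cases, (3.13) shows that $\phi(r')$ is bounded below by a positive constant when $\delta$ is small. This contradicts $\phi(r')\le K\delta$. The only remaining grid value is $h=h_1$, which proves the claim.

A short step decreases $r$ and leaves it at least $1-\epsilon$. For small $\delta$, a long step moves $r$ into $[1+2\epsilon,M+\epsilon]$, by (3.13). So both kinds preserve the first condition in (3.15).

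**Step 4. Counting the steps.** Assume that (3.15) holds for all indices up to some $k\le n$. If $r\ge1+\epsilon$, then $\phi(r)\ge\epsilon$, and (3.18) forces a short step with $h\le K\delta$. By (3.19), this step lowers $\log r$ by at most $K\delta^2$.

Between two long steps, $r$ must fall from at least $1+2\epsilon$ to below $1+\epsilon$. This takes at least $1/(K\delta^2)$ iterations. Hence at most $1+Kn\delta^2$ of the first $k$ steps are long.

Each long step raises $\log r$ by at most $K$, and $r\ge1-\epsilon$ throughout. The total decrease of $\log r$ in the short steps is therefore at most $K(1+n\delta^2)$. Using the lower bound in (3.19) for the short steps, and adding $h_1^2$ for each long step, we get a constant $K_3$ with
$$\sum_{j\le k}(\omega\tau_j)^2\le K_3(1+n\delta^2).\tag{3.20}$$

Since $\gamma\ge1/L\ge1/\Lambda$, Lemma 3.1 gives $\tau_j\ge\mu l/\Lambda$. With $K_4=1+1/(\mu l)$, it follows that
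$$\begin{aligned}\frac{|u_{j+1}|}{|u_j|}&\ge\operatorname{Re}\big(1-\beta\tau_j\sigma+\beta\tau_j^2\sigma^2\big)\\&\ge1-\Big(\frac{\tau_j}\Lambda+\tau_j^2\Big)|\sigma|^2\ge1-K_4\theta^2(\omega\tau_j)^2.\end{aligned}$$
Now fix
$$\theta=\frac{\min\{\mu/(2h_1),\,(2K_3K_4)^{-1/2}\}}{\sqrt{1+n\delta^2}}.$$
Then (3.20) gives $|u_{k+1}|\ge u_1/2$, which completes the induction.

Finally, (3.16) and $D\le2U/\theta$ show that, for $k\le n$,
$$R_k\ge\frac{U\omega}2\ge\frac{\theta\omega D}4\ge\frac{LD}{K\sqrt{1+n(L/\Lambda)^{2/3}}}.$$
This is the required bound. $\square$

For a family of problems, let $\mathcal R_n$ be the supremum of $D^{-1}\min_{k\le n}R_k$ over the family and over all $x_1\notin\Gamma$.

**Corollary 3.9.** *Fix $l,\mu$, the product $\gamma L$, and $\beta_n=\beta=c$. Let $\Lambda/L$ be sufficiently large and $n\ge\Lambda/L$. Up to constants depending only on the fixed quantities, the following hold.*

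(i) *Over all problems of class $(\Lambda,L)$, $\ \mathcal R_n\asymp\sqrt{\Lambda L/n}$.*

(ii) *Over those with $C=H$ and $T=I$, if $\gamma L>\sqrt{2/\beta-1}$, then $\mathcal R_n\asymp\Lambda^{1/3}L^{2/3}/\sqrt n$.*

(iii) *Over those with $C=H$ and $T=I$, if $\gamma L\le\kappa_1$, or if $\beta=1$ and $\gamma L<1$, then $\mathcal R_n\asymp L/\sqrt n$.*

*Proof.* The upper bounds follow from Theorems 3.3, 3.6 and 3.7; in (iii) we use $\Lambda n^{-3/2}\le Ln^{-1/2}$. The lower bounds follow from Example 5.2, Theorem 3.8 and Example 5.3, respectively. $\square$

**Remark 3.10.** We compare (1.3) with other tests.

(1) With the test (1.2), we have $\tau_n\ge\min\{\gamma,\mu l/L\}$. Lemma 3.2 for the single mapping $A$ then gives $\mathcal R_n\le K(\gamma^{-1}+L)/\sqrt n$ for arbitrary $C$ and $T$. Relative to this bound, the test (1.3) multiplies the worst-case number of iterations by factors of order $\Lambda/L$, $(\Lambda/L)^{2/3}$ and $1$ in the three cases of Corollary 3.9.

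(2) The upper bounds use $S$ only through Lemma 2.2. They remain true for $S=(\sum_ia_i\|A_ix-A_iy\|^2)^{1/2}$ with $\Lambda=\eta^{-1}$, and for $S=\max_i\|A_ix-A_iy\|$ with $\Lambda=\max_i(a_i\xi_i)^{-1}$.

## 4. Application

We apply the same estimates to strongly monotone problems. The inverse strong monotonicity constants then enter the number of iterations only through a square root.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.7, and suppose that $\Delta(x,y)\ge m\|x-y\|^2$ for some $m>0$ and all $x,y$. Then, for every $j\ge1$,*
$$R_{j+k}\le\tfrac12R_j\quad\text{whenever}\quad k\ge K\Big(\frac1{\gamma m}+\sqrt{\frac\Lambda m}\Big),$$
*where $K$ depends on the same quantities as in Theorem 3.7.*

*Proof.* By the definition of $\nu$,
$$\nu_n\ge\frac{2\Delta(x_n,x_{n+1})}{\beta_n\tau_n}\ge2mc\tau_n\|Ay_n\|^2\ge2mc(1-\mu)^2\tau_nR_n^2.$$
Hence (3.11) gives $\sum_{n\ge j}\tau_nR_n^2\le KR_j^2/m$. Take $\bar\tau=\min\{\kappa_0\gamma,(\Lambda m)^{-1/2}\}$. Using this estimate for $\tau_n\ge\bar\tau$ and (3.10) for $\tau_n<\bar\tau$, we obtain
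$$\frac k2R_{j+k}^2\le\sum_{n\ge j}R_n^2\le K\Big(\frac1{m\bar\tau}+\Lambda\bar\tau\Big)R_j^2\le K\Big(\frac1{\gamma m}+\sqrt{\frac\Lambda m}\Big)R_j^2,$$
where the first inequality comes from (3.11). $\square$

## 5. Examples

In all three examples, $C=H$, $\Gamma=\{0\}$, and there are two linear mappings $A_\pm$ with equal weights. The lower bounds hold for all $\beta_n\in(0,1]$ and for every choice of steps $\tau_n\in(0,\gamma]$ satisfying (3.1). Thus no other way of searching can improve them. The use of slow rotations follows the bilinear examples of [4].

**Example 5.1.** Let $0<m\le L$, $H=\mathbb C$, $T=I$ and
$$A_\pm x=\big(m\pm\mathrm i\sqrt{\Lambda m-m^2}\big)x.$$
This problem is of class $(\Lambda,L)$. At a nonzero point, (3.1) holds exactly when $\tau\le\mu/\sqrt{\Lambda m}$. Taking $m=L$ shows that the constant $\sqrt{\Lambda L}$ in Lemma 3.1 cannot be decreased.

Moreover, $R_{n+1}\ge(1-m\tau_n)R_n$. Halving the residual therefore takes at least $\frac12\max\{1/(\gamma m),\sqrt{\Lambda/m}\}$ iterations, so the order in Theorem 4.1 is exact.

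**Example 5.2.** Assume $\gamma\Lambda\ge1$, and put
$$\bar\tau=\min\Big\{\gamma,\frac8{\sqrt{\Lambda L}}\Big\},\qquad\omega=\min\Big\{\frac L8,\frac1{4\bar\tau\sqrt n}\Big\},$$
$$\alpha=\frac{4\omega^2}\Lambda,\qquad\lambda=\frac L4,\qquad b=\sqrt{\frac{\Lambda L}{32}}.$$
On $H=\mathbb R^3$, let $T$ be the projection onto the first coordinate axis, and let
$$A_\pm=\begin{pmatrix}\alpha&-\omega&0\\\omega&\lambda&\mp b\\0&\pm b&\lambda\end{pmatrix}.$$
We have $\alpha\le\omega$ and $\|A\|\le L$. For $x=(s,v)\in\mathbb R\times\mathbb R^2$,
$$\begin{aligned}\|A_\pm x\|^2&\le4\omega^2s^2+2(\omega^2+\lambda^2+b^2)\|v\|^2\\&\le\Lambda(\alpha s^2+\lambda\|v\|^2)=\Lambda\langle A_\pm x,x\rangle.\end{aligned}$$
Hence the problem is of class $(\Lambda,L)$.

Start from $x_1=(1,0,0)$, so that $D=1$ and $x_k=(s_k,0,0)$. The third coordinate of $A_\pm Ax_k$ is $\pm b\omega s_k$, while $\|Ax_k\|\le\sqrt2\,\omega|s_k|$. So (3.1) forces $\tau_k\le\bar\tau$ whenever $s_k\neq0$. Since $\bar\tau\ge1/\Lambda$,
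$$\frac{s_{k+1}}{s_k}=1-\beta_k\tau_k\alpha+\beta_k\tau_k^2(\alpha^2-\omega^2)\ge1-5\bar\tau^2\omega^2\ge1-\frac1{2n}.$$
Therefore, with an absolute constant $K$,
$$\min_{k\le n}R_k\ge\frac\omega2\ge\frac1K\min\Big\{L,\frac{\gamma^{-1}+\sqrt{\Lambda L}}{\sqrt n}\Big\}.$$
This matches Theorem 3.3. It also shows that Theorems 3.6 and 3.7 fail without the assumption $T=I$, even for $N=2$ and an orthogonal projection $T$.

**Example 5.3.** Let $H=\mathbb C$, $T=I$, $x_1=1$ and
$$A_\pm x=(s+\mathrm i\omega\pm\mathrm ib)x,\qquad0<s\le\omega\le L/2,\quad b\ge0.$$
This problem is of class $(\Lambda,L)$ if $s^2+(\omega+b)^2\le\Lambda s$. The test (3.1) forces $b\tau_k\le1$, and
$$|x_{k+1}|\ge(1-\tau_ks-\tau_k^2\omega^2)|x_k|.$$
Assume $\gamma\Lambda\ge1$. Each of the following choices satisfies the conditions above and gives $\tau_ks+\tau_k^2\omega^2\le1/(2n)$:

(1) $\omega=\min\{L/2,\,1/(3\gamma\sqrt n)\}$, $\ b=0$, $\ s=2\omega^2/\Lambda$;

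(2) $\omega=\min\{L/2,\,\Lambda/(64n^{3/2})\}$, $\ b=2\omega\sqrt n$, $\ s=4b^2/\Lambda$.

Indeed, in (1) that sum is at most $3\gamma^2\omega^2$, and in (2) it is at most $4b/\Lambda+1/(4n)$. In both cases $R_k\ge\omega/2$ for $k\le n$. The choice with the larger $\omega$ gives
$$\min_{k\le n}R_k\ge\frac1K\min\Big\{L,\frac1{\gamma\sqrt n}+\frac\Lambda{n^{3/2}}\Big\}$$
with an absolute constant $K$. Thus, for $\gamma\Lambda\ge1$, Theorem 3.7 together with $R_n\le LD$ has the exact order for every $n$.

## 6. Conclusion

For the algorithm of [7] without inertia or errors, the constant $\eta^{-1}$ can be replaced by $\sqrt{\Lambda L}$, and in general by nothing of smaller order. For $C=H$ and $T=I$, the exact constant is $\Lambda^{1/3}L^{2/3}$ when the first trial step is large. When that step is small, $\Lambda$ appears only in a term of order $n^{-3/2}$. For $\beta_n=1$, the transition occurs at $\gamma L=1$.

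We have not determined the transition for $\beta<1$, or the behaviour at $\gamma L=1$. We also leave open whether Theorem 3.6 has an analogue for $C\ne H$, and whether Theorem 3.8 holds with a bounded number of operators.
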